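# A size × curvature × noise condition for the well-posedness of finite dimensional non-linear least square problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chavent proved that a non-linear least square (NLLS) problem with closed output set and global radius of curvature $R_G>0$ is well-posed, without parasitic local minima, for data within distance $R_G$ of that set. For $m$ measurements with errors of size $\sigma$, this asks for $\sigma\sqrt m\lesssim R_G$. We show that, for $n$ parameters, finitely many data and an injective derivative, the same hypotheses give well-posedness on a larger open set. For non-degenerate sub-Gaussian noise, we bound the probability of leaving this set independently of $m$, using no information beyond second derivatives. For white Gaussian noise added to an attainable output, and $R_G$ comparable to the radius of curvature $R$, the sufficient condition becomes $\sigma^2n(1+\Delta/R)\lesssim R_G^2$, where $\Delta$ is the size of the output set. Examples show that this condition is sharp up to an absolute factor when $n\ge2$ and $\Delta/R$ is large, and that the exponent in the probability bound cannot be improved. An application to regularization with a randomized a-priori guess is given.

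**Key words:** non-linear least squares, parameter estimation, global radius of curvature, local minima, Kac–Rice formula.

## 1 Introduction

A least square fit is usable when its solution is unique, depends stably on the data, and is not accompanied by other local minima. Chavent [1] called this *Q-wellposedness*. His main result, Theorem 4.1 of [1], establishes it on the tube of radius $R_G$ around the output set, where $R_G$ is computed along the images of segments. The theory is developed in [2], [3], [4], and compared with proximal smoothness in [5]. In these works the data lie in such a tube, and circular arcs show that its radius cannot be increased.

A tube is badly suited to random errors. With $m$ measurements, it tolerates an error of about $R_G/\sqrt m$ on each one. This is how the theorem is used in [6], where the resulting precision is found hard to attain.

We keep the hypotheses of [1], for $n$ parameters, $m$ data and an injective derivative, and replace the tube by a larger open set $W$. Let $z_0$ lie at depth $r$ inside the tube, and let $\xi$ be white Gaussian noise of level $\sigma\le r/\sqrt n$. Our Theorem 4.1 shows that the problem is Q-wellposed on $W$ and that

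$$\mathbb P(z_0+\xi\notin W)\le\Big(e^{500K}\frac{rR}{n\sigma^2}\Big)^n e^{-r^2/2\sigma^2}.$$

Here $K=\max(1,\Delta/R)$ is the size × curvature product. If the deflection $\Theta$ is less than $\pi/2$, one may take $K=1/\cos\Theta$ instead. The number $m$ does not appear, so the estimate covers noise whose norm is arbitrarily large compared with $R_G$. Some correlated and non-Gaussian noises are also allowed. The constants are large and have not been optimized, so the gain concerns $m$ much larger than $nK$.

The closest probabilistic results that we know are the following.

- Pázman [7] obtained an approximate density for the estimator in Gaussian regression through a change of variables along normal spaces. The error depends on the probability that the sample passes the nearest centre of curvature.
- Mei, Bai and Montanari [8] control all stationary points of an empirical risk by uniform convergence of gradients and Hessians. They assume a Lipschitz Hessian, and a strongly Morse population risk without critical points on the boundary.

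The hypotheses of [1] give no modulus of continuity for the Hessian, and Example 3 below shows that sub-Gaussian tail bounds, on which uniform convergence rests, cannot alone yield our theorem. We count unstable stationary points instead. This is the Kac–Rice method; see [9] for its use together with critical radii. The new points are that $R_G$ controls this count on each normal space, and that $K$ controls the total mass of these spaces, including those attached to an arbitrary convex boundary.

## 2 The non-linear least square problem and the noise

We suppose that

$$(2.1)\quad\begin{cases}E=\mathbb R^n,\ F=\mathbb R^m,\text{ with Euclidean norms }|\cdot|\text{ and }\|\cdot\|,\\ C\subset E\text{ is closed and convex, with non-empty interior},\\ \varphi\text{ is a }C^2\text{ mapping from a neighbourhood of }C\text{ into }F,\\ \varphi'(x)\text{ is injective for all }x\in C.\end{cases}$$

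Given $z\in F$, the problem is:

$$(2.2)\qquad\text{minimize }J_z(x)=\tfrac12\|\varphi(x)-z\|^2\text{ over }C.$$

A vector $\nu\in F$ is *normal at* $x\in C$ if $\langle\nu,\varphi'(x)(x'-x)\rangle\le0$ for all $x'\in C$. The point $x$ is *stationary for* $z$ if $z-\varphi(x)$ is normal at $x$. Every local minimizer is stationary.

The data will be $z=z_0+\xi$, where $z_0$ is fixed and may contain a model error. We call $\xi$ a *$(\sigma,\kappa)$-noise*, where $\sigma>0$ and $\kappa\ge1$, if it has a Borel density $f$ such that

$$(2.3)\qquad\int_{t+T^\perp}e^{\langle b,\xi\rangle}f(\xi)\,d\xi\le(\kappa/\sigma)^n\,e^{\sigma^2\|b\|^2/2}$$

for every $n$-dimensional subspace $T\subset F$, every $t\in T$ and every $b\in F$. The integral is taken for the $(m-n)$-dimensional Lebesgue measure, and is an evaluation when $m=n$.

**Lemma 2.1** *Let $\kappa\ge1$. Condition (2.3) holds in each of the following cases.*

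*a) $\xi$ is centred Gaussian with covariance $(\sigma/\kappa)^2I\le\Sigma\le\sigma^2I$. White noise corresponds to $\kappa=1$.*

*b) The components $\xi_i$ are independent, with densities $f_i$, and for all real $s$*
$$\mathbb E e^{s\xi_i}\le e^{\sigma^2s^2/2},\qquad f_i(s)\le\frac{\kappa}{\sigma\sqrt e}\,e^{-s^2/2\sigma^2}.$$
*This includes errors uniform on $[-\sigma,\sigma]$, with $\kappa=2$.*

**Proof:** a) The integrand is $e^{\langle\Sigma b,b\rangle/2}$ times a Gaussian density of covariance $\Sigma$. The marginal of that density on $T$ is at most $(\kappa/\sigma)^n$.

b) We follow Ball's argument for sections of cubes [10]; see also [11]. The integrand equals $e^{\sigma^2\|b\|^2/2}\prod g_i(\xi_i)$, where $g_i(s)=e^{b_is-\sigma^2b_i^2/2}f_i(s)$. We have $\int g_i\le1$ and $g_i\le M:=\kappa/(\sigma\sqrt e)$.

Write the projection of the $i$-th basis vector on $T^\perp$ as $\sqrt{c_i}\,u_i$, with $u_i$ a unit vector when $c_i>0$. Then $0\le c_i\le1$, $\sum(1-c_i)=n$, and $\sum c_i\,u_i\otimes u_i$ is the identity of $T^\perp$. The geometric Brascamp–Lieb inequality [10] states that, in this situation,
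$$\int_{T^\perp}\prod h_i(\langle u_i,\zeta\rangle)^{c_i}d\zeta\le\prod\Big(\int h_i\Big)^{c_i}$$
for non-negative integrable $h_i$. Take $h_i(s)=g_i(t_i+\sqrt{c_i}s)$ and use $g_i\le M^{1-c_i}g_i^{c_i}$. Since $c^{-c}\le e^{1-c}$, we obtain
$$\int_{t+T^\perp}\prod g_i\le M^n\prod c_i^{-c_i/2}\le M^ne^{n/2}.\qquad\square$$

## 3 Paths and geometry of the output set

For $x\ne x'$ in $C$, let $P:[0,\delta]\to F$ be the path $\varphi([x,x'])$ parametrized by arc length. Its length is $\delta=\delta(x,x')$, and we put $\delta(x,x)=0$. Let $v=\dot P(0)$ and $v'=\dot P(\delta)$, and let $\theta$ be the angle between $v$ and $v'$. Upper bounds for $\delta$ and $\theta$ over all paths are denoted by $\Delta$ (size) and $\Theta$ (deflection).

The hypotheses of Theorem 4.1 of [1] are that, for some numbers $0<R_G\le R<\infty$ and all paths,

$$(3.1)\qquad\|\ddot P\|\le1/R,$$

$$(3.2)\qquad\langle\varphi(x')-\varphi(x),v'\rangle>0,\qquad\langle\varphi(x')-\varphi(x),v'\rangle\ge R_G\sin\min(\theta,\pi/2),$$

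and that

$$(3.3)\qquad\varphi(C)\text{ is closed}.$$

Indeed, (3.2) says that $R_G$ is a lower bound for the global radii of curvature defined by formula (3.11) of [1]. If (3.1) holds and $\Theta\le\pi/2$, then (3.2) holds with $R_G=R$ ([1], Theorem 3.1).

We add one attribute, a finite number $K\ge1$ such that, for all paths,

$$(3.4)\qquad\delta(x,x')\le K\big(R+\langle\varphi(x')-\varphi(x),v'\rangle\big).$$

By (3.2), one may take $K=\max(1,\Delta/R)$. If $\Theta<\pi/2$, one may also take $K=1/\cos\Theta$, because the scalar product is then at least $\delta\cos\Theta$. When $\varphi$ is bounded on $C$, as is assumed in [1], Lemma 3.1 d) shows that $C$ is compact. Then $\Delta$ is finite and (3.4) is no restriction.

We write $T_x=\varphi'(x)E$, and $\Pi_x$, $\Pi_x^\perp$ for the orthogonal projectors on $T_x$ and $T_x^\perp$. We also put
$$G_x=\varphi'(x)^*\varphi'(x),\qquad B_x(u,u')=\Pi_x^\perp\varphi''(x)(u,u').$$
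In the rest of this section, (2.1) and (3.1)–(3.3) are assumed.

**Lemma 3.1**

*a) If $\nu\perp\varphi'(x)u$, then $|\langle\nu,\varphi''(x)(u,u)\rangle|\le\|\nu\|\,\|\varphi'(x)u\|^2/R$. Moreover $\|B_x(u,u')\|\le\|\varphi'(x)u\|\,\|\varphi'(x)u'\|/R$.*

*b) $\|\Pi_x-\Pi_{x'}\|\le\delta(x,x')/R$.*

*c) If $\ell=\|\varphi(x')-\varphi(x)\|<R/2$, then $\delta\le2\ell$ and $\|\varphi(x')-\varphi(x)-\delta v\|\le2\ell^2/R$.*

*d) If $x_k\in C$ and $\varphi(x_k)$ is bounded, then $(x_k)$ has a convergent subsequence. In particular, $J_z$ has compact sublevel sets.*

**Proof:** a) By (3.1), the component of $\varphi''(x)(u,u)$ orthogonal to $\varphi'(x)u$ has norm at most $\|\varphi'(x)u\|^2/R$. This holds at interior points, hence on $C$ by continuity, and gives the first claim. For the second, apply the first to unit vectors $\nu\in T_x^\perp$. A symmetric bilinear form on the Euclidean space $(E,G_x)$ has the same norm as its quadratic form.

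b) Differentiating $\Pi_x\varphi'(x)u=\varphi'(x)u$ along the path gives $\dot\Pi\,\varphi'(x)u=B_x(\dot x,u)$. The operator $\dot\Pi$ is symmetric and maps each of $T_x$, $T_x^\perp$ into the other. Its norm is therefore that of its restriction to $T_x$, which is at most $1/R$.

c) Taylor's formula gives $\|P(s)-P(0)-sv\|\le s^2/2R$. Thus $\|P(s)-P(0)\|\ge s/2$ for $s\le R$. By (3.2), $\|P(s)-P(0)\|$ increases with $s$. Hence $\ell<R/2$ forces $\delta<R$, and both claims follow.

d) By (3.3), a subsequence of $\varphi(x_k)$ tends to some $\varphi(x)$. By c), $\delta(x,x_k)\to0$ along it. Since $\varphi'$ is continuous and injective at $x$, there is $c>0$ with $\delta(x,x')\ge c\min(|x'-x|,c)$ for all $x'\in C$. So the subsequence tends to $x$. $\square$

Part b) of the next lemma is Chavent's result on stationary points [2], [4]. We include its short proof.

**Lemma 3.2** *Let $x$ be stationary for $z$.*

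*a) If (3.4) holds, then $\delta(x_0,x)\le K(R+\|z-\varphi(x_0)\|)$ for every $x_0\in C$.*

*b) If $\operatorname{dist}(z,\varphi(C))<R_G$, then $x$ minimizes $J_z$.*

**Proof:** Consider the path from $x_0\ne x$ to $x$. Stationarity gives $\langle z-\varphi(x),v'\rangle\ge0$, that is,
$$\langle\varphi(x)-\varphi(x_0),v'\rangle\le\langle z-\varphi(x_0),v'\rangle.$$
This proves a). For b), take for $x_0$ a minimizer and suppose $x_0\neq x$. Then $\langle z-\varphi(x_0),v\rangle\le0$, so the right-hand side is at most $\|z-\varphi(x_0)\|\sin\min(\theta,\pi/2)$. This contradicts (3.2). $\square$

In the next two lemmas we normalize $R=1$ and put $a=1/16$.

**Lemma 3.3** *Fix $x_1\in C$. Let $Z(x_1)$ be the set of pairs $(x,\tau)$ such that $x\in C$, $\|\varphi(x)-\varphi(x_1)\|\le a$, $\tau\in T_x$ is normal at $x$, and $\|\tau\|\le a$.*

*Then $(x,\tau)\mapsto\varphi(x)+\tau$ is injective on $Z(x_1)$. On its image, $\Pi_{x_1}$ divides distances by at most $2$.*

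**Proof:** Take two pairs, and put $p=\varphi(x')-\varphi(x)$ and $q=\tau'-\tau$, so that $\|p\|\le2a$. Lemma 3.1 c) gives $\langle\tau,p\rangle\le2a\|p\|^2$ and $\langle\tau',-p\rangle\le2a\|p\|^2$. Hence
$$\|p+q\|^2\ge(1-8a)\|p\|^2+\|q\|^2=\tfrac12\|p\|^2+\|q\|^2.$$
As $\varphi$ is injective by (3.2), this proves injectivity.

By Lemma 3.1 b) and c),
$$\|\Pi_x^\perp p\|\le4a\|p\|,\qquad\|\Pi_x^\perp q\|=\|(\Pi_{x'}-\Pi_x)\tau'\|\le2a\|p\|,\qquad\|\Pi_x-\Pi_{x_1}\|\le2a.$$
Therefore $\|\Pi_{x_1}^\perp(p+q)\|\le(6\sqrt2+2)a\|p+q\|\le\frac34\|p+q\|$, and so $\|\Pi_{x_1}(p+q)\|\ge\frac12\|p+q\|$. $\square$

**Lemma 3.4** *For $x_0\in C$ and $\ell\ge0$, the set $D_\ell=\{\varphi(x):\delta(x_0,x)\le\ell\}$ is covered by at most $9^{n(32\ell+1)}$ closed balls of radius $a/2$ centred on $\varphi(C)$.*

**Proof:** Take an $a/2$-separated subset of $\varphi(C)$ in the ball of radius $a$ around some $\varphi(x_1)$. By Lemma 3.3 with $\tau=0$, it projects to an $a/4$-separated subset of an $n$-dimensional ball of radius $a$. Comparing volumes, it has at most $9^n$ points. So $9^n$ balls of radius $a/2$, centred on $\varphi(C)$, cover this part of $\varphi(C)$.

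Each point of $D_{(k+1)a/2}$ is within $a/2$ of a point of $D_{ka/2}$ on the same path. By induction, $9^{nk}$ balls cover $D_{ka/2}$. Take $k=\lceil32\ell\rceil$. $\square$

## 4 Wellposedness of the NLLS problem beyond the tube

**Definition 4.1** *Problem (2.2) is Q-wellposed on an open set $V\subset F$ if:*

*(i) for each $z\in V$ it has a unique solution $\hat x(z)$;*

*(ii) $z\mapsto\hat x(z)$ is locally Lipschitz from $V$ to $(C,\delta)$;*

*(iii) for each $z\in V$, $\hat x(z)$ is the only stationary point, and every minimizing sequence converges to it for $\delta$.*

This is the notion of [1], where the Lipschitz estimate is also proved locally. In (iii) we exclude all parasitic stationary points, and not only local minima.

For $0<\rho\le R_G$, let $W_\rho$ be the set of $z\in F$ such that

$$(4.1)\qquad\langle z-\varphi(x),\varphi''(x)(u,u)\rangle<\frac\rho R\,\|\varphi'(x)u\|^2$$

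whenever $x$ is stationary for $z$, $u\ne0$ and $J_z'(x)u=0$. Inequality (4.1) can also be written $J_z''(x)(u,u)>(1-\rho/R)\|\varphi'(x)u\|^2$. The set $W$ of the introduction is $W_{R_G}$.

**Theorem 4.1** *($R_G$-sufficient condition for noisy data) Let (2.1) and (3.1)–(3.4) hold, and let $0<\rho\le R_G$. Then:*

*i) $W_\rho$ is open and contains the tube $\{z:\operatorname{dist}(z,\varphi(C))<\rho\}$. Problem (2.2) is Q-wellposed on $W_\rho$.*

*ii) If $\rho<R$, each point of $W_\rho$ has a neighbourhood on which*

$$(4.2)\qquad\delta(\hat x(z),\hat x(z'))\le(1-\rho/R)^{-1}\|z-z'\|.$$

*iii) If $\xi$ is a $(\sigma,\kappa)$-noise and $r:=\rho-\operatorname{dist}(z_0,\varphi(C))\ge\sigma\sqrt n$, then*

$$(4.3)\qquad\mathbb P(z_0+\xi\notin W_\rho)\le\Big(\kappa\,e^{500K}\frac{rR}{n\sigma^2}\Big)^n\exp\Big(-\frac{r^2}{2\sigma^2}\Big).$$

Below, $\pi_C$ denotes the Euclidean projection of $E$ on $C$.

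**Proof of i) and ii):** The tube lies in $W_\rho$ by Lemmas 3.2 b) and 3.1 a).

Let $z_k\to z$, and let $x_k$ be stationary for $z_k$. By Lemmas 3.2 a) and 3.1 d), a subsequence of $(x_k)$ converges, and its limit is stationary for $z$. Normalizing $|u|=1$ in (4.1), we deduce that the complement of $W_\rho$ is closed.

Fix $z\in W_\rho$. Suppose that $z_k,z_k'\to z$, that $x_k\ne x_k'$ are stationary for $z_k$ and $z_k'$ respectively, and that both sequences tend to $x$. We claim that, along a subsequence,

$$(4.4)\qquad\liminf\frac{\|z_k'-z_k\|}{\delta(x_k,x_k')}>1-\frac\rho R.$$

Put $h_k=x_k'-x_k$, and extract a subsequence with $h_k/|h_k|\to u$. Stationarity gives
$$J_{z_k}'(x_k)h_k\ge0\ge J_{z_k'}'(x_k')h_k.$$
Hence $J_z'(x)u=0$, and
$$\big(J_{z_k}'(x_k')-J_{z_k}'(x_k)\big)h_k\le\|z_k'-z_k\|\,\|\varphi'(x_k')h_k\|.$$
The left-hand side is $|h_k|^2(J_z''(x)(u,u)+o(1))$. Both $\|\varphi'(x_k')h_k\|$ and $\delta(x_k,x_k')$ are $|h_k|(\|\varphi'(x)u\|+o(1))$. So (4.1) gives (4.4).

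Taking $z_k=z_k'=z$ shows that the stationary points of $z$ are isolated. They form a compact set, so they are finite in number.

Each stationary point $x$ is a strict local minimizer. Otherwise there are $h_k\to0$, $h_k\ne0$, with $x+h_k\in C$ and $J_z(x+h_k)\le J_z(x)$. As $J_z'(x)h_k\ge0$, Taylor's formula gives $J_z'(x)u=0$ and $J_z''(x)(u,u)\le0$ for any limit $u$ of $h_k/|h_k|$. This contradicts (4.1).

Now let $x,x'$ be stationary, and let $X$ be a sublevel set of $J_z$ containing $[x,x']$. It is compact. For small $s>0$, the continuous map $\Gamma(y)=\pi_C(y-s\nabla J_z(y))$ satisfies the usual descent inequality
$$J_z(\Gamma y)\le J_z(y)-|\Gamma y-y|^2/2s\qquad(y\in X).$$
So $\Gamma$ maps $X$ into itself, and its fixed points are the stationary points in $X$. The steps of any orbit tend to $0$, and its accumulation points are fixed. There are finitely many fixed points, so every orbit converges.

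The basin of each fixed point $\bar x$ is open in $X$. To see this, choose a closed ball around $\bar x$ in which $\bar x$ is the only stationary point and the only minimizer. The points of $X$ in this ball with $J_z<J_z(\bar x)+\eta$ form a neighbourhood of $\bar x$ in $X$, which shrinks to $\bar x$ as $\eta\to0$. For small $\eta$ it is invariant under $\Gamma$, by continuity and descent. Every orbit that enters it converges to $\bar x$.

The connected set $[x,x']$ thus lies in a single basin, and $x=x'$. Compactness of the sublevel sets now gives existence and uniqueness of the solution. It also gives convergence of minimizing sequences in $E$, hence for $\delta$.

If (4.2) failed on every neighbourhood of $z$, we would obtain sequences contradicting (4.4). This proves ii). Finally, by compactness of the unit sphere of $E$, each $z\in W_\rho$ belongs to $W_{\rho'}$ for some $\rho'<\rho$. So $\hat x$ is locally Lipschitz also when $\rho=R$. $\square$

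**Proof of iii):** The statement is invariant under a change of unit in $F$, so we take $R=1$. Then $\sigma\sqrt n\le r\le\rho\le1$. Let $x_0$ minimize $J_{z_0}$, so that $\|z_0-\varphi(x_0)\|=\rho-r<1$.

We parametrize the points of $C$ together with their normal cones by Robinson's device [12]. For $y\in E$ put
$$x=\pi_C(y),\qquad\lambda=y-x,\qquad\tau=\varphi'(x)G_x^{-1}\lambda,$$
$$t=\Pi_x(\varphi(x)-z_0)+\tau,\qquad\nu_0=z_0+t-\varphi(x).$$
All of these are functions of $y$. As $y$ runs through $\pi_C^{-1}(x)$, the vector $\lambda$ runs through the normal cone of $C$ at $x$. Hence $x$ is stationary for $z_0+\xi$ exactly when, for one such $y$,
$$\xi=t+\zeta\quad\text{with }\zeta\in T_x^\perp.$$
The residual is then $\nu_0+\zeta$, and $\varphi'(x)^*(\nu_0+\zeta)=\lambda$.

Let $\mathcal B(y)$ be the set of $t+\zeta\in t+T_x^\perp$ such that
$$\langle\nu_0+\zeta,\varphi''(x)(u,u)\rangle\ge\rho\|\varphi'(x)u\|^2\quad\text{for some }u\ne0,\ u\perp\lambda.$$
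The event to be estimated is $\xi\in\bigcup_y\mathcal B(y)$.

The point $x$ is stationary for $z_0+t$, and $\Pi_x\nu_0=\tau$. So Lemma 3.2 a) gives, for $L\ge1$,

$$(4.5)\qquad\|t\|\le L\ \Longrightarrow\ \delta(x_0,x)\le3KL\ \text{ and }\ \|\tau\|\le\|\nu_0\|\le5KL.$$

*Step 1: change of variables.* The map $\pi_C$ is $1$-Lipschitz and is the gradient of a convex function. At almost every $y$ it therefore has a symmetric derivative $A$ with $0\le A\le I$. As $\pi_C$ is constant on the ray $x+\mathbb R_+\lambda$, we have $A\lambda=0$. So the range of $A^{1/2}$ is orthogonal to $\lambda$. Define a positive definite matrix and a measure on $E$ by
$$M=A^{1/2}G_xA^{1/2}+I-A,\qquad\mu(dy)=\frac{\det M}{\sqrt{\det G_x}}\,dy.$$

Let $0<\alpha\le1$, and let $w(x)\in T_x^\perp$ be a local $C^1$ field. Put $\nu=\alpha\tau+w(x)$ and $\Psi(y)=\varphi(x)+\nu$. Let $S$ be the symmetric matrix of the form $\langle\nu,\varphi''(x)(\cdot,\cdot)\rangle$. Differentiating $\varphi'(x)^*\nu=\alpha(y-x)$ yields
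$$\varphi'(x)^*D\Psi=(G_x-S)A+\alpha(I-A).$$
By the identity $\det(\alpha I+UV)=\det(\alpha I+VU)$, the map $\Pi_xD\Psi:E\to T_x$ satisfies

$$(4.6)\qquad|\det\Pi_xD\Psi|=\frac{\big|\det\big(A^{1/2}(G_x-S)A^{1/2}+\alpha(I-A)\big)\big|}{\sqrt{\det G_x}}.$$

Split $C$ into countably many Borel pieces, each contained in the domain of a $C^1$ orthonormal frame $w_1(x),\dots,w_{m-n}(x)$ of $T_x^\perp$. Over each piece, the map
$$(y,c)\mapsto\xi=\varphi(x)+\tau+\textstyle\sum_ic_iw_i(x)-z_0$$
is locally Lipschitz. Its derivative in $c$ is an isometry onto $T_x^\perp$, so its Jacobian is (4.6) with $\alpha=1$ and $\nu=\nu_0+\zeta$. Put
$$\gamma(y,\xi)=\max\big\{|\langle\nu_0+\zeta,\varphi''(x)(u,u)\rangle|:u\perp\lambda,\ \|\varphi'(x)u\|\le1\big\}.$$
Then $-\gamma M\le A^{1/2}SA^{1/2}\le\gamma M$, so the numerator of (4.6) is at most $(1+\gamma)^n\det M$. The area formula for Lipschitz maps [13] gives

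$$(4.7)\qquad\mathbb P(z_0+\xi\notin W_\rho)\le\int_EI(y)\,\mu(dy),\qquad I(y):=\int_{\mathcal B(y)}e^{n\gamma(y,\xi)}f(\xi)\,d\xi.$$

*Step 2: the mass of $\mu$.* We show that, for $L\ge1$,

$$(4.8)\qquad\mu\{y:\|t\|\le L\}\le n^{-n/2}e^{220nKL}.$$

Fix $x_1\in C$, and let $Y=\{y:\|t\|\le L,\ \|\varphi(x)-\varphi(x_1)\|\le a\}$. Use the map $\Psi$ with $w=0$ and $\alpha=a/(5KL)$. By (4.5), $(x,\alpha\tau)\in Z(x_1)$ for $y\in Y$. This pair determines $y=x+\varphi'(x)^*\tau$, so $\Psi$ is injective on $Y$ by Lemma 3.3.

The image $\Psi(Y)$ lies in a ball of radius $2a$. By the same lemma, its $n$-dimensional Hausdorff measure is at most $(4a)^nV_n$, where $V_n\le(2\pi e/n)^{n/2}$ is the volume of the unit ball of $E$.

By Lemma 3.1 a), $|u\cdot Su|\le a\|\varphi'(x)u\|^2$ for $u\perp\lambda$. As $\alpha\le1-a$, the matrix in the numerator of (4.6) is at least $\alpha M$. The $n$-dimensional Jacobian of $\Psi$ is at least (4.6). The area formula thus gives $\alpha^n\mu(Y)\le(4a)^nV_n$, that is,
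$$\mu(Y)\le(20KL)^nV_n\le n^{-n/2}e^{5nKL}.$$
By (4.5) and Lemma 3.4, at most $9^{97nKL}\le e^{215nKL}$ such sets $Y$ cover $\{\|t\|\le L\}$. This proves (4.8).

*Step 3: one normal space.* We show that, if $\|t\|\le L$ and $L\ge1$,

$$(4.9)\qquad I(y)\le\Big(\frac{\kappa r}{\sigma^2\sqrt n}\Big)^n\exp\Big(15nKL-\frac{\max(r,\|t\|)^2}{2\sigma^2}\Big).$$

We may assume $\lambda^\perp\ne\{0\}$, since otherwise $\mathcal B(y)$ is empty.

We use a standard fact about nets. For $0<\eta\le1/2$, the unit sphere of a Euclidean space of dimension at most $n$ has an $\eta$-net of at most $(3/\eta)^n$ points [14]. On this net, the absolute value of any quadratic form reaches $(1-2\eta^2)$ times its norm. Indeed, at angle $\psi$ from an extremal eigenvector it is at least $\cos^2\psi-\sin^2\psi$ times the norm, and some point of the net has $\sin\psi\le\eta$.

Put $s=(\max(r,\|t\|)^2-n\sigma^2)^{1/2}\le L$. We claim that $\mathcal B(y)$ is covered by at most $2\big(6r/(\sigma\sqrt n)\big)^n$ half-spaces $\{\langle\omega,\xi\rangle\ge s\}$ with $\|\omega\|=1$.

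If $\|t\|\ge r$, take $\omega=t/\|t\|$. Otherwise let $r_1=(r^2-\|t\|^2)^{1/2}$. For $\zeta\in T_x^\perp$ with $\|\zeta\|<r_1$, the point $z_0+t+\zeta$ lies in the tube of radius $\rho$, hence in $W_\rho$. Therefore, for all such $\zeta$ and all $u\in\lambda^\perp\setminus\{0\}$,
$$Q(u):=\rho\|\varphi'(x)u\|^2-\langle\nu_0,\varphi''(x)(u,u)\rangle>\langle\zeta,B_x(u,u)\rangle.$$
So $Q$ is positive definite on $\lambda^\perp$, and $r_1\|B_x(u,u)\|\le Q(u)$ there.

Take $\eta=\sigma\sqrt n/(2r)$ and an $\eta$-net of the unit sphere of $(\lambda^\perp,Q)$. If $\xi=t+\zeta\in\mathcal B(y)$, the form $\langle\zeta,B_x(u,u)\rangle$ has norm at least $1$ on this space. So for some $u$ in the net, one of the two unit vectors $\omega_0=\pm B_x(u,u)/\|B_x(u,u)\|$ satisfies
$$\langle\omega_0,\zeta\rangle\ge r_2:=(1-2\eta^2)r_1.$$
The unit vector $\omega$ in the direction of $t+r_2\omega_0$ then satisfies
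$$\langle\omega,\xi\rangle\ge(\|t\|^2+r_2^2)^{1/2}\ge(r^2-4\eta^2r^2)^{1/2}=s.$$
This proves the claim.

Next take a $1/2$-net of the unit sphere of $(\lambda^\perp,G_x)$. Lemma 3.1 a) gives $\gamma\le\|\nu_0\|+2\max_u|\langle\xi,B_x(u,u)\rangle|$, where $u$ runs over the net and $\|B_x(u,u)\|\le1$. With (4.5) we obtain
$$e^{n\gamma}\le e^{5nKL}\sum_be^{\langle b,\xi\rangle},$$
where the sum has at most $2\cdot6^n$ terms, each with $\|b\|\le2n$.

Applying (2.3) to the vector $b+s\omega/\sigma^2$ gives
$$\int_{\xi\in t+T_x^\perp,\ \langle\omega,\xi\rangle\ge s}e^{\langle b,\xi\rangle}f\le\Big(\frac\kappa\sigma\Big)^n\exp\Big(-\frac{s^2}{2\sigma^2}+s\|b\|+\frac{\sigma^2\|b\|^2}2\Big).$$
Here $s\|b\|\le2nL$ and $\sigma^2\|b\|^2/2\le2n$. Summing over $b$ and $\omega$, and using $4\cdot36^n\le e^{5n}$, we obtain (4.9).

*Step 4: summation.* Split (4.7) into the sets $j-1\le\|t\|<j$, and use (4.8) and (4.9) with $L=j$. With $H=235nK$, this gives
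$$\mathbb P(z_0+\xi\notin W_\rho)\le\Big(\frac{\kappa r}{n\sigma^2}\Big)^n\sum_{j\ge1}\exp\Big(Hj-\frac{\max(r,j-1)^2}{2\sigma^2}\Big).$$
For $j\ge2$ we have $(j-1)^2\ge r^2+j-2$. If $1/(2\sigma^2)\ge H+1$, the sum is therefore at most $3e^{2H}e^{-r^2/2\sigma^2}$, and (4.3) follows. Otherwise $r^2/2\sigma^2<H+1$. Since $\kappa r\ge n\sigma^2$, the right-hand side of (4.3) then exceeds $1$. $\square$

The theorem yields a condition on the noise level which involves only the attributes of [1].

**Corollary 4.1** *(Size × curvature × noise condition) Let (2.1), (3.1) and (3.3) hold. Suppose that either*

*a) (3.2) holds, $\Delta<\infty$, and $K=\max(1,\Delta/R)$; or*

*b) $\Theta<\pi/2$, $R_G=R$, and $K=1/\cos\Theta$, the size being possibly infinite.*

*Let $\xi$ be a $(\sigma,\kappa)$-noise, and let $r=R_G-\operatorname{dist}(z_0,\varphi(C))>0$. If*

$$(4.10)\qquad2100\,n\sigma^2\big(K+\log(\kappa R/r)\big)\le r^2,$$

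*then, with probability at least $1-e^{-r^2/4\sigma^2}$, problem (2.2) is Q-wellposed on a neighbourhood of $z_0+\xi$.*

**Proof:** Apply Theorem 4.1 with $\rho=R_G$, and put $X=r^2/(n\sigma^2)\ge2100$. The logarithm of the first factor in (4.3) is
$$n\big(500K+\log(\kappa R/r)+\log X\big)\le n\big(\tfrac5{21}X+\log X\big)\le nX/4.\qquad\square$$

The data covered by this corollary are in general outside the tube. Fix $n,R,R_G,\Delta,\sigma$, and take white Gaussian noise. By Lemma 3.4, the tube is covered by a number of balls of radius $2R$ which does not depend on $m$. Each ball has probability at most $\mathbb P(\|\xi\|\le2R)$. So the probability of falling in the tube tends to $0$ as $m\to\infty$, while the bound of the corollary is unchanged.

We now test the sharpness of these results on three examples.

**Example 1 (the exponent).** Take the circular arc used in [1]: $\varphi(x)=(\cos x,\sin x)$, here on $C=[-\pi/6,\pi/6]$. Then $R=R_G=1$. Let $z_0=(r,0)$ with $0<r\le1$, and let $\xi$ be white Gaussian noise.

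For $z$ in the open cone $\{-s\varphi(x):s>0,\ |x|<\pi/6\}$, both ends of $C$ are strict local minimizers. The vertex of this cone is at distance $r$ from $z_0$. Together with (4.3), this gives
$$\lim_{\sigma\to0}\sigma^2\log\mathbb P(J_{z_0+\xi}\text{ has several local minimizers})=-r^2/2.$$
So the exponent in (4.3) cannot be improved, whatever set of Q-wellposedness is used in place of $W_{R_G}$.

**Example 2 (the product $nK$).** One might hope that the size enters (4.10) only through a logarithm. The following result shows that it does not.

**Theorem 4.2** *For every $n\ge2$ and $L\ge10$, there exist $m$, a ball $C$ centred at $0$, and $\varphi$ satisfying (2.1) and (3.1)–(3.4) with*
$$R=1/2,\qquad R_G=1/4,\qquad\Delta\le2.1L,\qquad K=5L,$$
*with the following property. Let $z=\varphi(0)+\xi$, where $\xi$ is white Gaussian noise of level $\sigma$. With probability tending to $1$ as $L\to\infty$, uniformly in $n$ and $\sigma$:*

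*i) if $\sigma^2nL\le5\cdot10^{-6}$, problem (2.2) is Q-wellposed near $z$;*

*ii) if $\sigma^2nL\ge4000$, $J_z$ has at least two local minimizers.*

**Proof:** Once the attributes are checked, i) follows from Corollary 4.1.

*Construction.* Give the open unit ball of $E$ the hyperbolic distance $h$ of the Klein model:
$$\cosh h(x,x')=\frac{1-x\cdot x'}{\sqrt{(1-|x|^2)(1-|x'|^2)}}.$$
Its geodesics are the segments. Let $C=\{x:h(0,x)\le L\}$.

The map $\Phi(x)=(x^{\otimes k}/\sqrt k)_{k\ge1}$, with values in a Hilbert sum, satisfies $\langle\Phi(x),\Phi(x')\rangle=-\log(1-x\cdot x')$. Hence
$$\|\Phi(x)-\Phi(x')\|^2=2\log\cosh h(x,x').$$
This Hilbertian distance is classical [15]. Differentiating the identity along a unit speed geodesic $x(s)$ gives
$$\|\dot\Phi\|=1,\qquad\|\ddot\Phi\|^2=2,\qquad\langle\Phi(x(s))-\Phi(x(0)),\dot\Phi(s)\rangle=\tanh s.$$

Let $c_1,\dots,c_N$ be a maximal $3$-separated set in the hyperbolic ball of radius $L-2$ around $0$. Comparing volumes,
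$$N\ge\frac{\int_0^{L-2}\sinh^{n-1}s\,ds}{\int_0^3\sinh^{n-1}s\,ds}\ge e^{(n-1)(L-5)}\ge e^{nL/4}.$$
Put $\psi_j(x)=(2-\cosh h(x,c_j))_+^3$. These are $C^2$ functions. Their supports are disjoint closed balls $U_j\subset C$ of hyperbolic radius less than $1.32$. Along a unit speed geodesic, $g=\cosh h(\cdot,c_j)$ satisfies $\ddot g=g$ and $|\dot g|\le g$. It follows that $|\dot\psi_j|\le3$ and $|\ddot\psi_j|\le11$.

Let $\Phi_k$ consist of the first $k$ terms of $\Phi$, and define
$$\varphi=(\Phi_k,\psi_1/10,\dots,\psi_N/10).$$

*Attributes.* The maps $\Phi_k$ converge to $\Phi$, with their derivatives, uniformly on $C$. Also $\tanh s\ge0.76\min(s,1)$, while the $\psi_j$ change the scalar product below by at most $0.09\min(s,1)$. So for $k$ large, along every unit speed geodesic in $C$,
$$0.95\le\|\dot\varphi\|\le1.05,\qquad\|\ddot\varphi\|\le1.8,\qquad\langle\varphi(x(s))-\varphi(x(0)),\dot\varphi(s)\rangle\ge0.6\min(s,1).$$
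The curvature is at most $1.8/0.95^2<2$, and $\delta\le1.05s\le2.1L$. Moreover
$$\sin\min(\theta,\pi/2)\le\min(2\delta,1)\le2.1\min(s,1).$$
Since $0.6/1.05>2.1/4$, condition (3.2) holds with $R_G=1/4$.

*Local minimizers.* Write $\xi=(\xi^0,\xi_1,\dots,\xi_N)$, and put
$$S_j=\max_{x\in U_j}\langle\xi^0,\Phi_k(x)-\Phi_k(c_j)\rangle\ge0.$$
The function $\frac12\|\Phi\|^2=\log\cosh h(0,\cdot)$ is $1$-Lipschitz for $h$, and $\psi_j(0)\ge0$. So for $k$ large,

$$(4.11)\qquad J_z(x)-J_z(c_j)\ge\xi_j/10-S_j-3/2\qquad(x\in\partial U_j).$$

Let $X(x)\in\mathbb R^n$ be the spatial coordinates of $x$ in the hyperboloid model with vertex $c_j$. On $U_j$ we have $|X|\le\sqrt3$ and
$$\|\Phi_k(x)-\Phi_k(x')\|\le h(x,x')\le|X(x)-X(x')|.$$
The Sudakov–Fernique inequality [14] states that a centred Gaussian process with smaller $L^2$ increments has a smaller expected supremum. It gives $\mathbb ES_j\le\sigma\sqrt{3n}$.

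Select the two indices $j$ with the largest $\xi_j$. With probability tending to $1$, both satisfy $\xi_j\ge\sigma\sqrt{\log N}\ge\sigma\sqrt{nL}/2$. These indices are independent of $\xi^0$. By Markov's inequality, both satisfy $S_j\le\sigma\sqrt{nL}/40$, except with probability at most $80\sqrt{3/L}$.

For these two indices, the right-hand side of (4.11) is then at least $\sigma\sqrt{nL}/40-3/2$, which is positive in case ii). So $J_z$ has a local minimizer in the interior of each of two disjoint balls. $\square$

**Example 3 (degenerate noise).** Condition (2.3) cannot be replaced by the tail bound $\mathbb Ee^{\langle b,\xi\rangle}\le e^{\sigma^2\|b\|^2/2}$.

Let $C=[-1,1]$, $\ell_j=4^{-j}$ and $\chi(s)=(1-s^2)_+^3$. Define
$$\varphi(x)=\Big(x,\ \big(\tfrac16\ell_j^2\,\chi(x/\ell_j-2)\big)_{1\le j\le N}\Big).$$
The supports $[\ell_j,3\ell_j]$ are disjoint, $|\chi'|\le2$ and $|\chi''|\le6$. So $R=1$ and $\Theta\le1/6$, and one may take $R_G=1$ and $K=2$ for all $N$.

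Let $z=(0,\xi_1,\dots,\xi_N)$ with independent $\xi_j\sim\mathcal N(0,\sigma^2)$. This is $\varphi(0)$ plus white noise from which the first component has been removed. We have $J_z(3\ell_j)>J_z(\ell_j)$ and
$$J_z(2\ell_j)-J_z(\ell_j)=\ell_j^2\big(3/2+\ell_j^2/72-\xi_j/6\big).$$
Each $j$ with $\xi_j\ge10$ therefore produces a local minimizer in $(\ell_j,3\ell_j)$. However small $\sigma$ is, there are several such $j$ with probability tending to $1$ as $N\to\infty$. With the first component of the noise restored, Theorem 4.1 applies uniformly in $N$.

We end this section with the limits of these results. Theorem 4.1 of [1] allows infinite dimensional spaces and some non-injective derivatives, whereas ours does not. Inside the tube, [1] gives an explicit neighbourhood on which (4.2) holds; outside it, we give no lower bound for the size of that neighbourhood. Finally, we have not shown that the term $\log(R/r)$ in (4.10) is necessary.

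## 5 Wellposedness of the regularized NLLS problem with noisy data

Regularization removes the need for an injective derivative. Let $C\subset\mathbb R^n$ be compact and convex with non-empty interior. Let $\varphi$ be $C^2$ near $C$, with values in $\mathbb R^m$, and suppose that for some $\beta>0$

$$(5.1)\qquad\|\varphi''(x)(u,u)\|\le\beta|u|^2\qquad(x\in C,\ u\in E).$$

Let $z=\varphi(x^\dagger)+\xi$, with $x^\dagger\in C$ and $\xi\sim\mathcal N(0,\sigma^2I_m)$. Let $\bar x\in C$ be a fixed a-priori guess.

As in [1], we treat the penalty as $n$ additional measurements. To satisfy (2.3), these must carry noise too. We therefore draw $\xi'\sim\mathcal N(0,\sigma^2I_n)$ independently of $\xi$, and consider the problem:

$$(5.2)\qquad\text{minimize }\ \|\varphi(x)-z\|^2+\varepsilon^2\,|x-\bar x-\xi'/\varepsilon|^2\ \text{ over }C.$$

**Theorem 5.1** *Under these hypotheses, if*

$$(5.3)\qquad\varepsilon\ge2\beta\operatorname{diam}C\qquad\text{and}\qquad\varepsilon^2\ge160\,\beta\sigma\sqrt n,$$

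*then problem (5.2) is Q-wellposed near its data with probability at least $1-\exp\big(-\varepsilon^4/(16\beta^2\sigma^2)\big)$.*

**Proof:** Problem (5.2) is problem (2.2) for $\varphi_\varepsilon(x)=(\varphi(x),\varepsilon x)$, with $z_0=(\varphi(x^\dagger),\varepsilon\bar x)$ and the white noise $(\xi,\xi')$.

Since $\|\varphi_\varepsilon'(x)u\|\ge\varepsilon|u|$, one may take $R=\varepsilon^2/\beta$ and $\Theta=\beta\operatorname{diam}C/\varepsilon\le1/2$. So Corollary 4.1 b) applies, with $R_G=R$ and $K\le2$. Next,
$$\operatorname{dist}(z_0,\varphi_\varepsilon(C))\le\varepsilon\operatorname{diam}C\le R/2,$$
so $r\ge R/2\ge80\sigma\sqrt n$. As $2100(2+\log2)<80^2$, condition (4.10) holds. $\square$

Theorem 5.1 of [1] covers only data within distance $\varepsilon^2/\beta$ of $\varphi(C)$. Used with the norm of the noise as error bound, it asks for $\varepsilon^2\gtrsim\beta\sigma\sqrt m$. In (5.3), at the price of randomizing the guess, the number of parameters replaces the number of data.
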